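# EchoDDP: Partial Synchronization Can Beat the Min-Max Rate of Full Synchronization at Equal Bandwidth on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A slow network lets $M$ workers exchange about one model every $H$ iterations. Full synchronization spends this budget in one piece, as local SGD does. Partial synchronization, as in DreamDDP, spends a $1/H$ share of it in every iteration. Existing analyses show that the second choice preserves the convergence rate of local SGD. They do not say whether it can reach an accuracy that the first choice cannot.

We prove that it can, by a polynomial factor, in the worst case over smooth convex objectives with bounded gradient variance. Our method, EchoDDP, has three parts: (1) an all-reduce on a shared random subspace, whose error is made Gaussian; (2) a local amplification step that measures the effect of this error and cancels it; (3) an accelerated proximal outer loop. Take $T$ iterations, IID data, unit problem constants and a polynomially large dimension, and let $M$ lie between a power of $\log T$ and $T^{1/3}$. Up to logarithmic factors, EchoDDP attains linear speedup while communicating $M^{4/13}T^{3/13}$ models per worker, whereas every fully synchronized method needs $(MT)^{1/4}$ rounds. If $M\le T^{1/17}$, full synchronization at the smaller budget beats a single worker by at most a constant factor. We assume nothing about the Hessian beyond smoothness and convexity.

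## 1 Introduction

Large models are increasingly trained across data centers joined by slow links. Local SGD [2] and DiLoCo [3] cope with these links by averaging the whole model once every $H$ iterations. DreamDDP [1] and Streaming DiLoCo [4] spread the same traffic over the period, synchronizing one part of the model at a time.

The main purpose of this partial synchronization is to hide communication behind computation. Tang et al. [1] also observed that it converges in fewer iterations than full synchronization. Their theorem, however, gives the same bound for both. This leaves a basic question. *At equal bandwidth, is partial synchronization a strictly more powerful way to optimize?*

For full synchronization the limits are known. Woodworth et al. [5] proved that, up to logarithms, no method with $R$ rounds beats the better of two baselines. One is accelerated mini-batch SGD with $R$ steps. The other is a single worker that ignores the rest. For nonconvex problems, Tyurin [6] proved that a similar dichotomy survives when frequent sparsified messages replace the rounds. The known ways around these bounds use extra structure, such as a Lipschitz Hessian [7], a Hessian of small trace [8], or a slowly varying Hessian together with many workers [9].

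In this work, we break the dichotomy for smooth convex problems without such structure. Firstly, the workers synchronize a random subspace at each step, and we arrange that the resulting error is Gaussian. Secondly, we show that after slight smoothing, the gradient of *every* smooth convex function responds almost linearly to a small Gaussian displacement. A worker can therefore amplify the displacement, query its own oracle, and scale the answer down. This keeps the response and shrinks the oracle noise. We call such a measurement an *echo*. Thirdly, echoes let the workers solve an ill-conditioned proximal problem while communicating only polylogarithmically many models.

Our contributions are as follows.

- We prove an error bound for partial synchronization in which the term $LB^2/R^2$ of accelerated mini-batch SGD is multiplied by $\rho^{1/4}$, where $\rho$ measures the noise in one worker's data over one period (Theorem 1). It holds in every dimension $d\ge H$, when $R$ exceeds a power of a logarithm and $\sigma\ge LB/R$. All workers receive the same messages, and words have logarithmically many bits.
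- Combined with [5], this separates partial from full synchronization by a polynomial factor, in high dimension and in explicit parameter ranges. The separation holds both for the bandwidth that linear speedup needs (Corollary 1) and for the error at equal bandwidth (Corollary 2).
- The saving in bandwidth is polynomial in $T$ even with polylogarithmically many workers. It does not come from averaging independent compression errors over a large cluster.

## 2 Data-Parallel Distributed Training

### 2.1 Problem Setting

The workers minimize $f=\frac1M\sum_{m=1}^M f_m$ on $\mathbb R^d$. Each $f_m$ is convex and $L$-smooth, and $f$ has a minimizer $x^\circ$ with $\|x^\circ\|\le B$. Write $f^\circ=f(x^\circ)$.

A query of worker $m$ at $x$ returns a vector with mean $\nabla f_m(x)$ and mean squared error at most $\sigma^2$. Each query uses fresh independent randomness, and the law of the noise may depend on $x$. We assume
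$$\frac1M\sum_m\|\nabla f_m(x)-\nabla f(x)\|^2\le\zeta^2\quad\text{for all }x .$$
Our separations use only the IID case $\zeta=0$. The workers know $L,B,\sigma,\zeta$ and have shared randomness. Training lasts $T=RH$ iterations, with at most one query per worker in each.

Throughout, $\ell=\log(2MT)$, and $C$ denotes a universal constant that may change from line to line.

### 2.2 Full Synchronization

A *fully synchronized* algorithm communicates only after every $H$-th iteration, so it has $R$ rounds. Its messages and local computation are unrestricted. Local SGD, DiLoCo and mini-batch SGD are examples.

**Known lower bound** ([5, Theorem 1]). There is a universal $c_0>0$ with the following property. Let $M\ge2$, and let $d$ exceed a threshold $d_0$ that is polynomial in $M$, $T$ and $LB/\sigma$. For every randomized fully synchronized algorithm, there is an instance with $\zeta=0$ on which
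$$\mathbb E f(\hat x)-f^\circ\ \ge\ c_0\min\Big\{\frac{LB^2}{R^2\log^2M},\ \frac{\sigma B}{\sqrt T}\Big\}.\tag{1}$$

### 2.3 Challenges of Improving on Full Synchronization

**Challenge 1: How can the workers use incomplete messages?** To beat (1), they must communicate more than $R$ times, so most messages carry only a small part of a vector. An all-reduce gives everyone the same reconstruction error, and adding workers does not reduce it.

**Challenge 2: How can the error be kept from growing?** The error moves the iterate, which changes the next gradient. Compressing that gradient multiplies the error again. When the Hessian has large trace, avoiding this feedback by a smaller step size cancels the gain.

**Challenge 3: How can the error be removed?** Undoing its effect seems to require gradients more accurate than any one worker can compute.

## 3 EchoDDP Design

### 3.1 Partial Synchronization and the Main Guarantee

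**Definition 1 (Partial Synchronization).** In each iteration, every worker may contribute $\lfloor d/H\rfloor$ words, and all workers receive their coordinatewise average. A word is a fixed-point number with $O(\log(2dMT))$ bits. There is no other communication.

Each worker thus sends and receives at most $Rd$ words, the volume of $R$ model averages. DreamDDP with groups of equal size has this communication pattern.

**Theorem 1.** *In the setting of Section 2.1, suppose that $d\ge H$, $R\ge C\ell^3$ and $\sigma\ge LB/R$. Then EchoDDP, which uses partial synchronization, returns $\hat x$ with*
$$\mathbb E f(\hat x)-f^\circ\le C\ell^7\Big(\frac{\sigma B}{\sqrt{MT}}+\frac{LB^2}{R^2}\,\rho^{1/4}\Big),\qquad \rho=\frac{R}{LB}\Big(\frac{\sigma}{\sqrt H}+\zeta\Big).\tag{2}$$

Since $\sigma$ is only an upper bound, problems with less noise are covered by taking $\sigma=LB/R$.

**Parameters.** Rescale so that $L=1/2$ and $B=1$. For a large universal constant $C_0$, set
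$$\Lambda=\lceil C_0\ell\rceil,\qquad \beta_0=\frac{6\sigma}{\sqrt H}+\zeta,\qquad \beta_1=\sigma\sqrt{\frac2{MH}},\qquad N=\Big\lfloor \frac R{\Lambda^3}\Big\rfloor .$$
Here $\beta_0$ is the gradient accuracy of one worker over one period, and $\beta_1\le\beta_0/4$ is that of the whole cluster. Let $\lambda$ be the least integer power of two with
$$\lambda\ge\max\{\Lambda(\beta_0R)^{1/4},\ \Lambda^2\beta_1N^{3/2}\},\qquad\text{and put}\quad \delta=\frac{\sqrt\lambda}{R},\quad s=\frac{\delta}{\sqrt d}.\tag{3}$$
If $\lambda\ge1$, EchoDDP falls back on a standard method, described in the Appendix. Assume from now on that $\lambda\le1/2$.

Every transmitted number is rounded without bias to a multiple of $1/W$ and clipped to $[-W,W]$. Here $W=(2dMT)^{C_1}$ for a large universal integer $C_1$.

**Subproblems.** The letter $\gamma$ always denotes a standard Gaussian vector. We optimize the smoothed objective $F(x)=\mathbb E f(x+s\gamma)$, which satisfies $f\le F\le f+\delta^2/4$. For a center $c$ and a power of two $\mu\in[\lambda,1/2]$, let
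$$\varphi_m(x)=f_m(x)+\frac\mu2\|x-c\|^2,\qquad \Phi_m(x)=\mathbb E\varphi_m(x+s\gamma),\qquad \Phi=\frac1M\sum_m\Phi_m .$$
These functions are $\mu$-strongly convex and $1$-smooth. Let $x^*$ minimize $\Phi$, and put $A=\nabla^2\Phi(x^*)$.

Worker $m$ estimates $\nabla\Phi_m(x)$ by $G_m(x)$. This is $\mu(x-c)$ plus the average of $\lceil\mu H\rceil$ oracle answers at independent points $x+s\gamma$.

### 3.2 Synchronizing a Random Subspace and Cancelling Its Error

Algorithm 1 improves a common point $x_0$ that lies within distance $D$ of $x^*$. It communicates $O(d)$ words in total, although the condition number is $1/\mu$.

> **Algorithm 1: Refine$(x_0,D)$**
>
> Set $\eta=\frac14$, $n=\frac\Lambda\mu$, $k=\lceil\frac dn\rceil$, $\nu=D\sqrt{2\Lambda/k}$, $K=\frac{\Lambda\beta_0}{\mu D}$, $K'=\frac K{\sqrt\mu}$ and $y_0^m=x_0$.
>
> 1. For $t=0,\dots,2n-1$:
>    - Worker $m$ computes $g_t^m=G_m(y_t^m)$ and the echo $q_t^m=G_m\big(x_0+K'(y_t^m-x_0)\big)/K'$.
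>    - Draw a shared matrix $S_t\in\mathbb R^{k\times d}$ with independent $N(0,1)$ entries, and a shared vector $\gamma_t'$.
>    - All-reduce $S_t(g_t^m-q_t^m)$, and call the average $p_t$.
>    - Decode $\hat b_t=S_t^\top p_t/k+(\nu^2-\|p_t\|^2/k^2)_+^{1/2}\,\gamma_t'$.
>    - Update $y_{t+1}^m=y_t^m-\eta(q_t^m+\hat b_t)$.
> 2. All-reduce the time averages of $y_t^m$ and $g_t^m$ over $n\le t<2n$. Call the results $\tilde y$ and $\tilde g$.
> 3. Starting from $x_0$, each worker takes $n$ local steps $u\leftarrow u-\eta(G_m(u)-K\tilde g)$. All-reduce the final points, and call the result $X$.
> 4. Return $(K\tilde y-X)/(K-1)$.

The decoder addresses Challenge 1. It adds just enough noise to make the reconstruction error essentially Gaussian with a fixed covariance. The mean iterate then approaches $x^*+\xi$ for a Gaussian vector $\xi$.

The echo addresses Challenge 2. Both $g_t^m$ and $q_t^m$ contain the response $A\xi$, so this response cancels before compression. The echo has little oracle noise, so the workers also stay close to each other.

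Steps 2 to 4 address Challenge 3. We have $\tilde y\approx x^*+\xi$ and $\tilde g\approx A\xi$. The tilted problem of step 3 therefore has solution $X\approx x^*+K\xi$. Step 4 eliminates $\xi$, and it divides the error of the local solver by $K-1$.

### 3.3 Acceleration

The Appendix combines $O(\ell^2)$ calls of Refine into a routine $\mathrm{Prox}(c)$. With high probability, it returns $x$ with $\|\nabla F(x)+\lambda(x-c)\|\le\Lambda^2\beta_1$.

> **Algorithm 2: EchoDDP**
>
> Set $x_0=z_0=0$, $a_i=\frac{i}{2\lambda}$ and $\Theta_i=\frac{i(i+1)}{4\lambda}$. For $i=0,\dots,N-1$:
>
> 1. Put $c_i=(\Theta_ix_i+a_{i+1}z_i)/\Theta_{i+1}$ and $x_{i+1}=\mathrm{Prox}(c_i)$.
> 2. Each worker averages $H$ oracle answers at independent points $x_{i+1}+s\gamma$. All-reduce these averages to get $\hat g$.
> 3. Let $z_{i+1}$ be the projection of $z_i-a_{i+1}\hat g$ onto the unit ball.
>
> Return $x_N$ if $\|x_N\|\le5$, and $0$ otherwise.

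**Proof Sketch of Theorem 1.** Ignore logarithms. In Refine, $\xi$ has norm at most about $D/\mu$, so $K\xi$ has norm at most about $\beta_0/\mu^2$. Lemma 2 shows that nonlinearity moves the solution of the tilted problem by at most about $(\beta_0/\mu^2)^2/(\delta\sqrt\mu)$. This is below the local solver's own error $\beta_0/\mu$ when $\delta\ge\beta_0\mu^{-7/2}$.

That condition does not involve $D$, so refinement can continue down to the accuracy of the whole cluster. The outer loop then has error $\lambda/R^2+\delta^2+R\beta_1^2/\lambda$, and (3) balances these terms. The Appendix gives the full proof.

## 4 Comparison with Full Synchronization

In this section $L=B=\sigma=1$, $\zeta=0$, $d\ge\max\{d_0,H\}$, and $T$ is sufficiently large. All errors are worst-case expected errors. Since $\rho=R^{3/2}T^{-1/2}$, the bound (2) reads
$$C\ell^7\big((MT)^{-1/2}+T^{-1/8}R^{-13/8}\big).\tag{4}$$

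**Corollary 1 (Bandwidth for Linear Speedup).** *Let $C'\ell^{14}\le M\le T^{1/3}$, where $C'$ is a large universal constant.*

1. *If $R\ge M^{4/13}T^{3/13}$, EchoDDP has error at most $\varepsilon=2C\ell^7/\sqrt{MT}$, with $C$ as in (4).*
2. *A fully synchronized algorithm with error at most $\varepsilon$ needs $R=\Omega\big((MT)^{1/4}\ell^{-9/2}\big)$.*
3. *If $M\le T^{1/17}$ and $R\le2M^{4/13}T^{3/13}$, every fully synchronized algorithm has error at least $c_0/\sqrt T$.*

*Proof.* Part 1 follows by substitution in (4). For part 2, the lower bound on $M$ gives $c_0/\sqrt T>\varepsilon$, so (1) forces $c_0/(R^2\log^2M)\le\varepsilon$. In part 3, $R^2\log^2M\le4T^{110/221}\log^2T\le\sqrt T$, so the minimum in (1) is its second entry. ∎

**Corollary 2 (Error at Equal Bandwidth).** *Let $T=R^4$ and $M=\lceil R^{1/4}\rceil$. EchoDDP has error $O(R^{-17/8}\log^7R)$. Every fully synchronized algorithm has error $\Omega(R^{-2}\log^{-2}R)$.*

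*Proof.* Substitute in (4) and (1). ∎

**Remark.** One worker alone attains error $O(1/\sqrt T)$. Parts 1 and 3 of Corollary 1 therefore describe a network on which partial synchronization uses all $M$ workers almost perfectly, while full synchronization gains at most a constant factor from them. This holds even though the fully synchronized method may send messages of unlimited length.

## 5 Related Works

**Partial Synchronization.** Averaging parts of the model at different times was studied by Lee et al. [10], in DreamDDP [1], in Streaming DiLoCo [4] and in LOSCAR-SGD [11]. The guarantees in this line are of local SGD type. We know of no earlier guarantee in the model of Definition 1 that goes below (1) on the whole smooth convex class.

**Reducing Communication Costs.** The shared Gaussian sketch is that of CORE [8], whose savings require a Hessian of small trace. He et al. [12] showed that generic unbiased compressors save total communication only under further conditions, such as independence across workers. Begunov and Tyurin [9] pass the bound of [6] by sending independent messages to many workers, when a structural constant is small. Iosub and Levy [13] allow aggressive compression of the uplink but broadcast the full iterate.

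**Gaussian Errors and Smoothing.** Randomized smoothing is classical [14]. Philippenko and Dieuleveut [15] noted its connection with model compression. Hegazy et al. [16] built quantizers with exactly Gaussian error and applied them to smoothing and Langevin dynamics. Lemma 1 is a version of that idea for sketches. Stability of the Hessian of a Gaussian convolution was used in [17] for parallel optimization. To our knowledge, Lemma 2 and its use through echoes are new.

**Outer Loop.** We use three known devices: the accelerated proximal extragradient method [18], recursive regularization [19], and the median trick [20]. We prove the versions that we need.

## 6 Limitations

**Optimality.** We prove no matching lower bound for partial synchronization, and we do not expect the exponent $1/4$ in (2) to be optimal. Theorem 1 gives no improvement when $\rho\ge1$.

**Practicality.** EchoDDP synchronizes random subspaces rather than layers. It uses dense sketches and extra memory, and its logarithmic factors are large. We count oracle calls and bandwidth, but not local arithmetic or latency. The analysis requires convexity.

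## 7 Conclusion

Partial synchronization was introduced to overlap communication with computation. We showed that, with random subspaces as its blocks, it also improves the min-max rate of smooth convex stochastic optimization in a polynomially wide range of parameters. In that range, the barrier of [5] limits the number of exchanges, and the same bandwidth achieves more when it is divided among many small messages.

## Appendix

This appendix proves Theorem 1. A bar denotes an average over workers. In the lemmas, $C$ does not depend on $C_0$, so $C/\Lambda$ is as small as we wish.

We first record some consequences of (3) when $\lambda\le1/2$. Since $\sigma\ge1/(2R)$, we have $\beta_0R\ge H^{-1/2}$, and hence $\lambda\ge\Lambda H^{-1/8}$. For $\mu\in[\lambda,1/2]$ and $n=\Lambda/\mu$, it follows that
$$\Lambda\le n\le H^{1/8},\qquad \Lambda n^2\le d,\qquad \mu H\ge1,\qquad \frac1{2MT}\le\beta_1\le\beta_0\le1.\tag{5}$$
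The inequality $\lambda^4\ge\Lambda^4\beta_0R$ gives
$$\delta^2\ge\Lambda^8\beta_0^2/\mu^7.\tag{6}$$

An oracle answer at $x+s\gamma$ has variance at most $\sigma^2+\delta^2/4\le2\sigma^2$. Thus $G_m(x)$ is unbiased for $\nabla\Phi_m(x)$, with variance at most $\beta_0^2/\mu$. The average of the $M$ estimators, at arbitrary points, has variance at most $\beta_1^2/\mu$. By Jensen's inequality, the $\Phi_m$ satisfy the heterogeneity bound with the same $\zeta\le\beta_0$.

**Lemma 1 (Gaussian decoding).** *Fix $b\in\mathbb R^d$ and $\nu>0$. Let $S\in\mathbb R^{k\times d}$ and $\gamma'$ be independent and standard Gaussian. On an enlarged probability space there are vectors $\gamma\sim N(0,I)$ and $e$, with $\mathbb Ee=0$ and $\mathbb E\|e\|^2=3\|b\|^2/k$, such that*
$$S^\top Sb/k+(\nu^2-\|Sb\|^2/k^2)_+^{1/2}\gamma'=b+\nu\gamma+e\qquad\text{whenever }\|Sb\|\le k\nu .$$

*Proof.* For $b=0$, take $\gamma=\gamma'$ and $e=0$. Otherwise let $u=b/\|b\|$, $a=Su$ and $S_\perp=S(I-uu^\top)$. Then $a$ and $S_\perp$ are independent.

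Take an independent scalar $z\sim N(0,1)$. The vector $\gamma_1=S_\perp^\top a/\|a\|+zu$ is standard Gaussian and independent of $a$, and
$$\frac{S^\top Sb}k=b+\frac{\|Sb\|}k\gamma_1+e,\qquad e=\Big(\frac{\|a\|^2}k-1-\frac{\|a\|z}k\Big)b .$$
The scalar factor in $e$ has mean $0$ and variance $2/k+1/k$.

Put $\tau=\min\{1,\|Sb\|/(k\nu)\}$, which is a function of $a$. Then $\gamma=\tau\gamma_1+\sqrt{1-\tau^2}\,\gamma'$ is standard Gaussian and satisfies the identity. ∎

The next lemma is the main tool. Its two inequalities hold at all points simultaneously, so the points may depend on $\xi$ in any way.

**Lemma 2 (Linear response).** *Let $\xi\sim N(0,\Sigma)$ with $\Sigma\preceq\theta^2s^2I$ and $\theta\le1/2$. There is a function $w$ with*
$$\mathbb E\|w(\xi)\|^2\le\theta^2\operatorname{tr}(A\Sigma)$$
*that has the following property. For any value of $\xi$ and any points $y^1,\dots,y^M$, put*
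$$v=\bar y-x^*-\xi,\qquad U=\frac1M\sum_m\|y^m-\bar y\|^2+\theta^4\delta^2,\qquad \Delta=\frac1M\sum_m\nabla\Phi_m(y^m)-A\xi-w(\xi).$$
*Then*
$$\|\Delta\|^2\le\|v\|^2+U,\qquad \langle\Delta,v\rangle\ge\frac\mu2\|v\|^2+\frac14\|\Delta\|^2-U.\tag{7}$$

*Proof.* Let $\varphi=\frac1M\sum_m\varphi_m$ and $\Gamma=(s^2I-\Sigma)^{1/2}$. With $\gamma$ independent of $\xi$, the vector $Y=\xi+\Gamma\gamma$ has law $N(0,s^2I)$. Define
$$w(\xi)=\mathbb E[\nabla\varphi(x^*+Y)\mid\xi]-A\xi .$$
Then $\mathbb Ew=\nabla\Phi(x^*)=0$.

Since $\nabla\varphi$ is Lipschitz, $\nabla^2\varphi$ exists almost everywhere and is its weak derivative. We have $0\preceq\nabla^2\varphi\preceq I$ and $A=\mathbb E\nabla^2\varphi(x^*+Y)$. The Gaussian Poincaré inequality gives
$$\mathbb E\|w\|^2\le\mathbb E\big\|\big(\mathbb E[\nabla^2\varphi(x^*+Y)\mid\xi]-A\big)\Sigma^{1/2}\big\|_F^2 .$$

We claim that every square-integrable scalar function $h$ satisfies $\operatorname{Var}\mathbb E[h(Y)\mid\xi]\le\theta^2\operatorname{Var}h(Y)$. To see this, write $Y=\xi+\xi'+\sqrt{1-\theta^2}\,s\gamma''$ with independent summands, where $\xi'\sim N(0,\theta^2s^2I-\Sigma)$. Conditioning on $\xi+\xi'$ multiplies the Hermite component of degree $j$ by $\theta^j$. Averaging further over $\xi'$ cannot increase the variance.

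Apply the claim to each entry of $\nabla^2\varphi(x^*+Y)\Sigma^{1/2}$. This gives
$$\mathbb E\|w\|^2\le\theta^2\,\mathbb E\operatorname{tr}\big(\nabla^2\varphi(x^*+Y)^2\,\Sigma\big)\le\theta^2\operatorname{tr}(A\Sigma).$$

Now fix $\xi$ and the points $y^m$. Draw $m$ uniformly and $\gamma$ independently, and set
$$Z=\nabla\varphi_m(y^m+s\gamma)-\nabla\varphi_m(x^*+\xi+\Gamma\gamma),\qquad u=y^m-\bar y+(sI-\Gamma)\gamma .$$
Then $\mathbb EZ=\Delta$, and the two arguments of $\nabla\varphi_m$ differ by $v+u$. We have $\mathbb Eu=0$. Since $0\preceq sI-\Gamma\preceq\theta^2sI$, we also have $\mathbb E\|u\|^2\le U$.

The bound $\|Z\|\le\|v+u\|$ gives the first inequality in (7). Averaging the inequalities of strong convexity and co-coercivity gives
$$\langle Z,v+u\rangle\ge\frac\mu2\|v+u\|^2+\frac12\|Z\|^2 .$$
Subtract $\langle Z,u\rangle\le\frac14\|Z\|^2+\|u\|^2$, take expectations, and apply Jensen's inequality. This gives the second inequality. ∎

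**Lemma 3 (Bounded model divergence).** *Let $\psi_1,\dots,\psi_M$ be $\mu$-strongly convex and $1$-smooth, with mean $\psi$. Suppose that $\frac1M\sum_m\|\nabla\psi_m-\nabla\psi\|^2\le\alpha^2$ everywhere. Consider adapted sequences*
$$u_{t+1}^m=u_t^m-\eta\big(\nabla\psi_m(u_t^m)+\chi_t^m+h_t\big),\qquad \hat u_{t+1}=\hat u_t-\eta\big(\nabla\psi(\hat u_t)+h_t\big),$$
*where $h_t$ is arbitrary and $\chi_t^m$ is conditionally centered with variance at most $\alpha^2/\mu$. Then $E_t=\frac1M\sum_m\mathbb E\|u_t^m-\hat u_t\|^2$ satisfies*
$$E_t\le(1-\eta\mu)^tE_0+2\alpha^2/\mu^2 .$$

*Proof.* The term $h_t$ cancels in $u^m_{t+1}-\hat u_{t+1}$, and the map $u\mapsto u-\eta\nabla\psi_m(u)$ is $(1-\eta\mu)$-Lipschitz. So the conditional mean of this difference has norm at most
$$(1-\eta\mu)\|u_t^m-\hat u_t\|+\eta\mu\cdot\|\nabla\psi_m(\hat u_t)-\nabla\psi(\hat u_t)\|/\mu .$$
By convexity of the square, $E_{t+1}\le(1-\eta\mu)E_t+(\eta+\eta^2)\alpha^2/\mu$. Summing the geometric series proves the claim. ∎

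**Lemma 4 (One refinement).** *Suppose that $\|x_0-x^*\|\le D$, $\|x_0\|\le10$, and $\Lambda\beta_1/\mu\le D\le\Lambda\beta_0/(2\mu)$. Then Refine$(x_0,D)$ takes at most $C\Lambda H$ iterations. With probability at least $3/4$, its output is within $D/6$ of $x^*$.*

*Proof.* Each worker makes $5n\lceil\mu H\rceil\le10\Lambda H$ queries. A message of $j$ words takes at most $2jH/d+1$ iterations, during which the workers wait. There are $2n$ messages of $k\le2d/n$ words and three of $d$ words. This proves the time bound.

Put $\mathcal E=\mu D^2/\Lambda^2$. The hypotheses and (5) give
$$K\ge2,\qquad \beta_1^2/\mu\le\mathcal E,\qquad k\ge\Lambda n=\Lambda^2/\mu .$$

**Step 1: an ideal run.** Let $b_t=\bar g_t-\bar q_t$. Apply Lemma 1 conditionally on everything that precedes the draw of $S_t$. This yields independent standard Gaussian vectors $\gamma_t$ and conditionally centered errors $e_t$.

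The *ideal run* always uses
$$\hat b_t=b_t+\nu\gamma_t+e_t+r_t .$$
Here $r_t$ is the change that rounding and clipping cause in the decoder's output, replaced by $0$ if its norm exceeds $\beta_1$. The rounding and clipping errors in $\tilde y$, $\tilde g$ and $X$ are treated in the same way.

The actual and ideal runs coincide if, in the ideal run, no error is replaced and $\|S_tb_t\|\le k\nu$ for all $t$. Steps 2 to 4 analyze the ideal run, and Step 5 bounds the probability that the runs differ. Let $\mathcal F_t$ be the history before the queries of step $t$.

**Step 2: the Gaussian part.** Define $\xi_0=0$ and $\xi_{t+1}=(I-\eta A)\xi_t-\eta\nu\gamma_t$. Since $\mu I\preceq A\preceq I$ and $\nu^2d\le2\Lambda nD^2$,
$$\operatorname{Cov}\xi_t=\eta^2\nu^2\sum_{j<t}(I-\eta A)^{2j}\preceq\eta\nu^2A^{-1}\preceq\frac QdA^{-1},\qquad Q=\frac{\Lambda^2D^2}\mu .$$
The average $\tilde\xi$ over $n\le t<2n$ is also a centered Gaussian vector. By convexity, its covariance obeys the same bound.

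For $\alpha\in\{1,K,K'\}$, we apply Lemma 2 to $\alpha\xi_t$ or $\alpha\tilde\xi$, with $\theta^2=\alpha^2Q/(\mu\delta^2)$. This is allowed because (6) gives $\theta^2\le\Lambda^4\beta_0^2/(\mu^5\delta^2)\le1/4$. Write $\varepsilon_\alpha=\theta^4\delta^2$. Using (6) again,
$$\frac{\varepsilon_\alpha}{\alpha^2}=\frac{\alpha^2}{K^2}\cdot\frac{\Lambda^6\beta_0^2D^2}{\mu^6\delta^2}\le\frac{\alpha^2}{K^2}\,\mathcal E,\qquad \mathbb E\|w\|^2\le\theta^2\alpha^2Q=\mu\varepsilon_\alpha .\tag{8}$$

**Step 3: the remainder.** Put
$$v_t=\bar y_t-x^*-\xi_t,\qquad V_t=\frac1M\sum_m\|y_t^m-\bar y_t\|^2 .$$
Apply Lemma 3 to $\psi_m(y)=\Phi_m(x_0+K'(y-x_0))/K'^2$, with $h_t=\hat b_t$, $\hat u_0=x_0$ and $\alpha=\beta_0/K'$. The mean minimizes the average squared distance, so
$$\mathbb EV_t\le2\beta_0^2/(\mu K')^2=2\mathcal E .$$

Apply Lemma 2 to $\xi_t$ and the points $y_t^m$. Apply it also to $K'\xi_t$ and the points $x_0+K'(y_t^m-x_0)$. We obtain
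$$\bar g_t=A\xi_t+\Delta_t+w_t+\chi_t,\qquad \bar q_t=A\xi_t+(\Delta_t'+w_t')/K'+\chi_t' .$$
The sampling errors $\chi_t$ and $\chi_t'$ are centered given $\mathcal F_t$, with variance at most $\mathcal E$.

In the second application, the vector called $v$ in Lemma 2 equals $(K'-1)(x^*-x_0)+K'v_t$. So (7) and (8) give
$$\|\Delta_t\|^2\le\|v_t\|^2+V_t+\mathcal E,\qquad \|\Delta_t'\|^2/K'^2\le(D+\|v_t\|)^2+V_t+\mathcal E/\mu .$$
The term $A\xi_t$ cancels in $b_t$, and $\mathcal E/\mu\le D^2$. Hence
$$\|b_t\|^2\le C(D^2+\|v_t\|^2+Z_t),\qquad\mathbb EZ_t\le C\mathcal E,\tag{9}$$
where $Z_t=V_t+\|w_t\|^2+\|w_t'\|^2/K'^2+\|\chi_t\|^2+\|\chi_t'\|^2$.

Averaging the updates over workers and subtracting the recursion for $\xi_t$ gives
$$v_{t+1}=v_t-\eta(\bar g_t-A\xi_t+e_t+r_t)=v_t-\eta(\Delta_t+w_t+\chi_t+e_t+r_t).\tag{10}$$
Use (7), $\eta=1/4$ and $2|\langle w_t,v_t\rangle|\le\frac\mu2\|v_t\|^2+\frac2\mu\|w_t\|^2$. The terms in $\|\Delta_t\|^2$ cancel, leaving
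$$\|v_t-\eta(\Delta_t+w_t)\|^2\le(1-\mu/8)\|v_t\|^2+V_t+\mathcal E+\|w_t\|^2/\mu .$$
By (8), $\mathbb E\|w_t\|^2/\mu\le\mathcal E$.

Given $\mathcal F_t$, the errors $\chi_t$ and $e_t$ are centered and uncorrelated, and
$$\mathbb E[\|e_t\|^2\mid\mathcal F_t]\le3\mu\Lambda^{-2}\,\mathbb E[\|b_t\|^2\mid\mathcal F_t].$$
For $r_t$, we use $\|u-\eta r_t\|^2\le(1+\mu/32)\|u\|^2+C\mathcal E$, valid for every vector $u$.

Combine these bounds with (9). For large $\Lambda$, we have $(1+\mu/32)(1-\mu/8+C\mu/\Lambda^2)\le1-\mu/16$. Therefore
$$\mathbb E[\|v_{t+1}\|^2\mid\mathcal F_t]\le(1-\mu/16)\|v_t\|^2+Y_t,\tag{11}$$
where $Y_t\ge0$ is $\mathcal F_t$-measurable and $\mathbb EY_t\le C\mathcal E$. It follows that
$$\mathbb E\|v_t\|^2\le e^{-\mu t/16}D^2+CD^2/\Lambda^2 .$$
In particular, $\mathbb E\|v_t\|^2\le CD^2/\Lambda^2$ for $t\ge n$, and $\mathbb E\|b_t\|^2\le CD^2$ for all $t$.

**Step 4: cancellation.** Let $h=\tilde g-A\tilde\xi$, and sum (10) over $n\le t<2n$. Up to a rounding error of norm at most $\beta_1$,
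$$h=\frac{v_n-v_{2n}}{\eta n}-\frac1n\sum_{t=n}^{2n-1}(e_t+r_t).$$
The $e_t$ are martingale differences with $\mathbb E\|e_t\|^2\le CD^2/k$. Also $\beta_1\le\mu D/\Lambda$. Therefore $\mathbb E\|h\|^2\le C\mu^2D^2/\Lambda^2$.

Let $X^*$ solve $\nabla\Phi(X^*)=K\tilde g$, and put $v=X^*-x^*-K\tilde\xi$. Apply Lemma 2 to $K\tilde\xi$, with all points equal to $X^*$. Then $\Delta=Kh-w$, and (7) gives
$$\frac\mu2\|v\|^2\le\|Kh-w\|\,\|v\|+\varepsilon_K .$$
By (8),
$$\mathbb E\|v\|^2\le\frac{4\,\mathbb E\|Kh-w\|^2}{\mu^2}+\frac{4\varepsilon_K}\mu\le\frac{CK^2D^2}{\Lambda^2}.$$
Since $\mathbb E\|\tilde\xi\|^2\le Q/\mu$, we also get $\mathbb E\|x_0-X^*\|^2\le CK^2\Lambda^2D^2/\mu^2$.

Apply Lemma 3 to the local steps, with $\psi_m=\Phi_m$, $h_t=-K\tilde g$, $\hat u_t=X^*$ and $\alpha=\beta_0$. Then
$$\mathbb E\|X-X^*\|^2\le Ce^{-\Lambda/4}\frac{K^2\Lambda^2D^2}{\mu^2}+\frac{C\beta_0^2}{\mu^2}\le\frac{CK^2D^2}{\Lambda^2}.$$
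The last step uses $\mu\ge1/T$, the choice of $\Lambda$, and $\beta_0/\mu=KD/\Lambda$.

The output $x_+$ satisfies
$$x_+-x^*=\frac{K(\tilde y-x^*-\tilde\xi)-(X-X^*)-v}{K-1}.$$
Up to rounding, $\tilde y-x^*-\tilde\xi$ is the average of $v_n,\dots,v_{2n-1}$. Since $K\ge2$, we conclude that $\mathbb E\|x_+-x^*\|^2\le CD^2/\Lambda^2$. So the ideal output is within $D/6$ of $x^*$, except with probability $C/\Lambda^2$.

**Step 5: the two runs agree.** By (11), the process
$$\|v_t\|^2+\mathbb E\Big[\sum_{j=t}^{2n-1}Y_j\,\Big|\,\mathcal F_t\Big]$$
is a nonnegative supermartingale. Its initial mean is at most $D^2+Cn\mathcal E\le2D^2$. The maximal inequality gives $\max_t\|v_t\|^2\le\sqrt\Lambda D^2$, except with probability $2/\sqrt\Lambda$.

Markov's inequality gives $\sum_tZ_t\le D^2$, except with probability $C/\Lambda$. On these two events, (9) yields $\|b_t\|^2\le\Lambda D^2$ for all $t$.

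By Chebyshev's inequality, $\|S_tb_t\|^2\le2k\|b_t\|^2$ for all $t$, except with probability $4n/k\le4/\Lambda$. Together, these events give $\|S_tb_t\|^2\le2k\Lambda D^2=k^2\nu^2$.

It remains to control rounding. We have $\|\nabla\Phi_m(y)\|\le\sqrt M\zeta+\|y-x^*\|$. With (5) and Steps 2 to 4, this shows that every transmitted number has second moment at most $(2dMT)^C$, and that $\nu\le(2dMT)^C$.

Take $C_1$ large. By Markov's inequality, except with probability $1/\Lambda$, nothing is clipped and all $\|S_t\|$ and $\|\gamma_t'\|$ are at most $W^{1/8}$. On this event, each average changes by at most $\sqrt d/W$. Each decoded vector then changes by at most
$$W^{1/8}\Big(\sqrt d/W+(2\nu\sqrt d/W)^{1/2}\Big).$$
Both quantities are below $\beta_1$, so no error is replaced.

The failure probabilities sum to at most $C/\sqrt\Lambda\le1/4$. ∎

**Boosting.** Suppose that a procedure lands within distance $r$ of $x^*$ with probability at least $3/4$. Run it $\lceil32\ell\rceil$ times independently. Select the first output that is within $2r$ of more than half of the outputs, or the first output if there is none.

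By Hoeffding's inequality, more than half of the outputs are within $r$ of $x^*$, except with probability $T^{-4}$. In that case the selected point is within $3r$ of $x^*$. All workers know all outputs, so the selection needs no communication. Boosted Refine therefore halves $D$.

**Lemma 5 (Proximal step).** *There is a routine $\mathrm{Prox}(c)$ that makes at most $C\ell$ boosted calls and takes at most $C\ell^2\Lambda H$ iterations. Suppose that $\|c\|\le5$. Given that the earlier calls succeeded, each call fails with probability at most $T^{-4}$. If all calls succeed, the output $x$ satisfies*
$$\|\nabla F(x)+\lambda(x-c)\|\le\beta:=\Lambda^2\beta_1,\qquad\|x-x^\circ\|\le\|c-x^\circ\|+2/N .$$

*Proof.* Let $\mu_j=2^j\lambda$ for $0\le j\le J$, where $\mu_J=1/2$, and let $D_j=\Lambda\beta_1/\mu_j$. Let $x_0^*$ minimize $\Phi^{(0)}=F+\frac\lambda2\|\cdot-c\|^2$.

We have $F(x^\circ)-F(x_0^*)\le\delta^2/4$. Strong convexity of $\Phi^{(0)}$ therefore gives
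$$\|x_0^*-x^\circ\|^2\le\|c-x^\circ\|^2+\frac{\delta^2}{2\lambda}\le\big(\|c-x^\circ\|+1/R\big)^2.\tag{12}$$
In particular, $\|x_0^*\|\le8$.

*Level $0$.* Starting from $c$, each worker takes $\Lambda/\lambda$ local steps $u\leftarrow u-\eta G_m(u)$, and the results are averaged. By Lemma 3 and (5), the average has mean squared distance at most $C\beta_0^2/\lambda^2$ from $x_0^*$. Rounding and clipping are controlled as in Step 5 above. By Markov's inequality and boosting, we obtain a point within $\Lambda\beta_0/(4\lambda)$ of $x_0^*$.

Let $i_0$ be the largest integer with $2^{i_0}\beta_1\le\beta_0/2$. Then $1\le i_0\le C\ell$ and $2^{i_0}D_0\ge\Lambda\beta_0/(4\lambda)$. Call boosted Refine with $D=2^iD_0$ for $i=i_0,\dots,1$. This gives a point $\hat x_0$ within $D_0$ of $x_0^*$.

*Level $j+1$.* Given $\|\hat x_j-x_j^*\|\le D_j$, let $x_{j+1}^*$ minimize
$$\Phi^{(j+1)}=\Phi^{(j)}+\frac{\mu_j}2\|\cdot-\hat x_j\|^2 .$$
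Up to a constant, this is a subproblem with $\mu=\mu_{j+1}$ and a known center. The proximal map of $\Phi^{(j)}/\mu_j$ is firmly nonexpansive, fixes $x_j^*$, and sends $\hat x_j$ to $x_{j+1}^*$. Hence
$$\|x_{j+1}^*-x_j^*\|^2+\|\hat x_j-x_{j+1}^*\|^2\le D_j^2 .$$
One boosted call Refine$(\hat x_j,D_j)$ now gives $\hat x_{j+1}$ within $D_{j+1}$ of $x_{j+1}^*$.

These calls meet the hypotheses of Lemma 4. Each radius is in the required range because $4\beta_1\le\beta_0$. By (6), each radius is at most $1/2$, so every starting point has norm at most $10$.

*Output.* Return $x=\hat x_J$. For $j<J$, we have $\|x_J^*-\hat x_j\|\le\sum_{i\ge j}D_i\le2D_j$. Optimality of $x_J^*$ gives
$$\nabla\Phi^{(0)}(x_J^*)=-\sum_{j<J}\mu_j(x_J^*-\hat x_j).$$
Since $J\le\log_2T$, it follows that
$$\|\nabla\Phi^{(0)}(x)\|\le2J\Lambda\beta_1+D_J\le\Lambda^2\beta_1 .$$
By strong convexity and (3), $\|x-x_0^*\|\le\beta/\lambda\le1/N$. With (12), this proves the distance bound. The number of boosted calls is $1+i_0+J\le C\ell$. ∎

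**Proof of Theorem 1.** The hypothesis on $R$ gives $N\ge R/(2\Lambda^3)$, and we have $\beta_0R\le3\rho$. So (3) implies
$$\frac\lambda{N^2}\le C\Big(\frac{\Lambda^7\rho^{1/4}}{R^2}+\frac{\Lambda^{7/2}\sigma}{\sqrt{MT}}\Big).\tag{13}$$

*Case $\lambda\le1/2$.* By Lemma 5, one outer step takes at most $C\ell^2\Lambda H\le\Lambda^3H$ iterations when $C_0$ is large. The $N$ steps therefore fit in $T$ iterations.

Let $\Omega_i$ be the event that, in the first $i$ outer steps, all boosted calls succeed and no gradient message of Algorithm 2 is clipped. On $\Omega_i$, Lemma 5 and $\|z_j-x^\circ\|\le2$ give, by induction,
$$\|x_i-x^\circ\|\le2+2i/N\le4 .$$
Thus $x_i$ and $c_i$ have norm at most $5$, and Lemma 5 applies to the next step. At such points, the gradient messages have polynomially bounded second moments. There are at most $T$ boosted calls, so $\Pr(\Omega_N)\ge1-2T^{-3}$ for large $C_1$.

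Consider the nonnegative potential
$$\Psi_i=\Theta_i(F(x_i)-f^\circ)+\tfrac12\|z_i-x^\circ\|^2 .$$
Condition on a history in $\Omega_i$ that is followed by a successful call $\mathrm{Prox}(c_i)$. Write $a=a_{i+1}$ and $g=\nabla F(x_{i+1})$. Convexity and $\Theta_{i+1}=\Theta_i+a$ give
$$\Theta_{i+1}F(x_{i+1})-\Theta_iF(x_i)-aF(x^\circ)\le\Theta_{i+1}\langle g,x_{i+1}-c_i\rangle+a\langle g,z_i-x^\circ\rangle .$$
Lemma 5 gives
$$\langle g,x_{i+1}-c_i\rangle\le\frac{\beta\|g\|-\|g\|^2}\lambda\le\frac{\beta^2-\|g\|^2}{2\lambda}.$$
Without clipping, $\hat g$ is unbiased for $g$, with variance at most $\beta_1^2+d/W^2\le\beta^2$. The update computed from this unclipped vector satisfies
$$\tfrac12\mathbb E\|z_{i+1}-x^\circ\|^2\le\tfrac12\|z_i-x^\circ\|^2-a\langle g,z_i-x^\circ\rangle+\tfrac{a^2}2(\|g\|^2+\beta^2),$$
and it equals the actual update on $\Omega_{i+1}$.

Combine these three bounds, using $\lambda a^2\le\Theta_{i+1}$ and $F(x^\circ)-f^\circ\le\delta^2/4$. Since the potential is nonnegative,
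$$\mathbb E[\Psi_{i+1}\mathbf 1_{\Omega_{i+1}}]\le\mathbb E[\Psi_i\mathbf 1_{\Omega_i}]+\frac{a_{i+1}\delta^2}4+\frac{\Theta_{i+1}\beta^2}\lambda .$$
Sum over $i$, divide by $\Theta_N$, and use $f\le F$ and (3):
$$\mathbb E[(f(x_N)-f^\circ)\mathbf 1_{\Omega_N}]\le\frac{2\lambda}{N^2}+\frac{\delta^2}4+\frac{N\beta^2}\lambda\le\frac{4\lambda}{N^2}.$$

On $\Omega_N$, the output is $x_N$. Elsewhere it has norm at most $5$, hence error at most $9$. This contributes at most $18T^{-3}\le18\lambda/N^2$. Now (13) gives (2).

*Case $\lambda\ge1$.* If the right side of (2) is at least $1/4$, return $0$, whose error is at most $1/4$. Otherwise $\sigma,\zeta\le(2MT)^C$.

In that case, run the accelerated stochastic method of Lan [21] on the unit ball for $\lfloor R/4\rfloor$ steps. Each step uses $H$ queries per worker and one all-reduce of $d$ words, so it takes at most $4H$ iterations. After $j$ steps with gradient variance $\omega^2$, that method has expected error at most $C(j^{-2}+\omega j^{-1/2})$ [21, Corollary 1].

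Here $\omega^2\le\sigma^2/(MH)+d/W^2\le2\sigma^2/(MH)$. Clipping occurs with probability at most $T^{-3}$, and the error on the unit ball is at most $1$. The expected error is therefore at most $C(R^{-2}+\sigma/\sqrt{MT})$. Since $R^{-2}\le\lambda/N^2$, (13) again gives (2). ∎
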